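# Parallel Layer Normalization for Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Layer Normalization (PLN) networks have the same known approximation guarantees for every norm size $n_s\ge3$. We ask what the norm size changes once the network is trained. We show that it sets the smoothness of the tangent kernel, and that $n_s=3$ is a critical case. We then train a shallow, randomly initialized PLN-Net by gradient flow until it fits $n$ noisy samples on a sphere of fixed dimension $d$. Polynomial width suffices for our analysis. For every $n_s\ge4$, the trained network is inconsistent. For $n_s=3$, it fits every noisy label and is nevertheless consistent. With $N$ groups, noise variance $\sigma^2$, and any sufficiently small stabilizing constant, its excess risk is asymptotic to $\sigma^2/\log(N^{d/4}/n)$. The proof controls groups that may leave the linear regime, and we show that linearizing the network predicts the wrong leading constant.

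## 1 Introduction

Layer Normalization (LN; Ba et al., 2016) and Root Mean Square Normalization (RMSNorm; Zhang and Sennrich, 2019) were designed to ease optimization. They are also nonlinear maps, and they can replace activation functions (Ni et al., 2024).

Ni et al. (2025) introduced PLN-Nets, in which LN acts separately on groups of $n_s$ neurons. They proved universal approximation by making each group imitate one scalar activation, a construction that works equally for all $n_s\ge3$. Their experiments, however, depend visibly on $n_s$. They also report that PLN fits random labels well without a comparable gain in generalization. This suggests a question: *when a PLN-Net is trained to fit noisy labels exactly, does its norm size decide whether it still learns the target?*

We show that it does. The norm size determines the eigenvalue decay of the neural tangent kernel (Theorem 3.1). Wide shallow PLN-Nets with $n_s\ge4$ retain a nonvanishing error after fitting the noise (Theorem 4.1). For $n_s=3$ the error tends to zero, and we find its exact asymptotics (Theorem 4.2).

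The mechanism is specific to normalization. A random group has standard deviation below $v$ at a given input with probability of order $v^{n_s-1}$. At standard deviation $v$, its squared gradient is of order $v^{-2}$. When $n_s=3$ these factors balance, so every dyadic scale contributes equally to the kernel's diagonal. Each sample thus acquires its own sensitive groups, which absorb its noise and barely affect other inputs.

To our knowledge, this is the first proof of benign overfitting in fixed-dimensional regression for a finite network with a standard nonlinearity, trained from random initialization by unregularized gradient flow.

## 2 Related Work

### 2.1 Benign Overfitting in Fixed Dimension

Overfitting is called benign when an estimator interpolates noisy data and remains consistent. Bartlett et al. (2020) analyzed this for linear regression and identified the special role of spectra close to $1/j$. Liang and Rakhlin (2020) showed that a kernel's diagonal can act as a ridge penalty in high dimension. Both ideas inform our analysis.

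In fixed dimension, interpolation with Laplace and Sobolev kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Singular local averages can be consistent (Devroye et al., 1998), and Mitra and Sire (2021) found the risk $\sigma^2/\log n$ for one of them. Radhakrishnan et al. (2023) obtained consistent classifiers from networks of infinite width and depth.

The closest work is that of Haas et al. (2023). They obtain benign overfitting at infinite width by adding to the activation an oscillation designed for the sample size. Their rates are faster than ours. Our result instead covers finite networks and nonlinear training, and needs no designed perturbation.

### 2.2 Theoretical Understanding of Normalization and Tangent Kernels

Recent studies of LN as a nonlinearity concern approximation (Ni et al., 2025, 2026; Cai and Tai, 2026), rather than the function selected by training. Yang et al. (2019) showed that gradient moments in Batch Normalization depend on batch size, which is analogous to the dependence used here.

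The neural tangent kernel is due to Jacot et al. (2018). For ReLU networks its function space is that of the Laplace kernel (Chen and Xu, 2021; Bietti and Bach, 2021). Our kernel calculation starts from an identity of Briët et al. (2014). Our convergence proof uses the Gram-matrix argument of Du et al. (2019). The main additional task is to control the groups that cannot be linearized, uniformly as the stabilizing constant tends to zero.

## 3 Preliminaries and the Tangent Kernel of PLN

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Integrals and $L^2$ norms on $\mathbb S^d\subset\mathbb R^{d+1}$ use the uniform probability measure. The dimension $d\ge1$ is fixed.

### 3.1 Parallel Layer Normalization Networks

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n_s}$ onto $\mathbf 1^\perp$, and set
$$\mathrm{LN}_\varepsilon(h)=\sqrt{n_s}\,\frac{\Pi h}{\sqrt{\|\Pi h\|^2+\varepsilon}}.$$
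This is the usual LN with stabilizing constant $\varepsilon/n_s$.

**Definition 3.1 (Random shallow PLN-Net).** The network with $N$ groups of size $n_s\ge3$ is
$$f(x)=\frac1{\sqrt{n_sN}}\sum_{g=1}^Na_g^\top\mathrm{LN}_\varepsilon(W_gu_x),\qquad u_x=(x,1)/\sqrt2.$$
The last column of $W_g$ is the bias. Initially, the $W_g$ have standard Gaussian entries and the $a_g$ are uniform unit vectors in $\mathbf 1^\perp$, all independent.

Put $k=n_s-1$ and $\eta=N^{-1/2}$. Parameter components along $\mathbf 1$ do not affect $f$ and have zero gradient. As in the LN–RMSNorm equivalence of Ni et al. (2025), we pass to an orthonormal basis of $\mathbf 1^\perp$. This preserves gradient flow and gives
$$f(x)=\eta\sum_g\psi_x(\theta_g),\qquad \psi_x(W,a)=a^\top\phi_\varepsilon(Wu_x),\qquad \phi_\varepsilon(z)=\frac z{\sqrt{\|z\|^2+\varepsilon}},\tag{1}$$
where $\theta_g=(W_g,a_g)\in\mathbb R^{k\times(d+2)}\times\mathbb R^k$.

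### 3.2 Data and Training

**Data.** The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^d$. The labels are $y_i=f^*(x_i)+\xi_i$, where $f^*$ is a fixed Lipschitz function and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. The excess risk of $f$ is $\|f-f^*\|_{L^2}^2$.

**Training.** Both layers follow gradient flow on $\frac12\sum_ir_i^2$, where $r_i=y_i-f(x_i)$:
$$\dot\theta_g=\eta\sum_{i=1}^nr_i\nabla\psi_{x_i}(\theta_g).\tag{2}$$
For $\varepsilon>0$ the loss is smooth and nonnegative, so the flow exists for all time. We write $f_0$ for the initial network and $f_\infty$ for its limit.

**Width.** We let $n\to\infty$, with $N$ and $\varepsilon$ depending on $n$ in any way such that
$$N\ge n^A,\qquad \log N=n^{o(1)},\qquad 0<\varepsilon\le n^{-A}.\tag{W}$$
Here $A=A(d,n_s)$ is a sufficiently large constant. The constant $\varepsilon$ may be arbitrarily small. "With high probability" means with probability tending to one over the data and initialization.

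### 3.3 Structural Properties of the Tangent Kernel

Let $t=u_x^\top u_{x'}=1-\|x-x'\|^2/4\in[0,1]$. Define
$$\Theta(x,x')=\mathbb E\langle\nabla\psi_x,\nabla\psi_{x'}\rangle,$$
evaluated at initialization with $\varepsilon=0$. Let $\mu_m$ be the eigenvalue of its integral operator on spherical harmonics of degree $m$.

**Theorem 3.1 (Norm size determines smoothness).** For $n_s\ge3$, we have $\Theta=\sum_{p\text{ odd}}b_pt^p$ with $b_p>0$, and
$$b_p\asymp p^{-k/2},\qquad \mu_m\asymp(1+m)^{-(d+n_s-3)}.$$

1. If $n_s\ge4$, then $\Theta$ is continuous. Its reproducing kernel Hilbert space is $H^s(\mathbb S^d)$ with $s=(d+n_s-3)/2$, up to equivalence of norms.
2. If $n_s=3$, then $b_p=\frac1{2p}+O(p^{-2})$ and $\Theta=\frac14\log\frac1{1-t}+O(1)$. The number of eigenvalues above $v$, with multiplicity, is asymptotic to $1/(2dv)$ as $v\to0$.

The proof is in Appendix A.2. In particular, PLN[4] has the function space of the Laplace kernel, and each further neuron in a group adds half a derivative.

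## 4 Benign Overfitting by PLN Networks

We first describe the trained network. We then show that large groups overfit harmfully and that groups of size three do not.

### 4.1 The Limit of Gradient Flow

Define the accumulated residuals and the effective diagonal by
$$\alpha_i=\int_0^\infty r_i\,dT,\qquad \tau_i=\int_0^\infty|r_i|\,dT,\qquad \Lambda=\frac14\log\frac1\delta,\qquad \delta=\max\{\varepsilon,N^{-1/2}\}.$$

**Lemma 4.1 (Structure of the trained network).** Under (W), with high probability the flow converges, $f_\infty(x_i)=y_i$ for all $i$, and
$$\Big\|f_\infty-f_0-\sum_j\alpha_j\Theta(\cdot,x_j)\Big\|_{L^2}\le n^{-4k}.\tag{3}$$
If $n_s\ge4$, then also, for all $i$,
$$\Big|y_i-f_0(x_i)-\sum_j\alpha_j\Theta(x_i,x_j)\Big|\le n^{-4k}.\tag{4}$$
If $n_s=3$, then $\|\tau\|=O_P(\sqrt n/\Lambda)$ and, for all $i$,
$$\begin{aligned}y_i-f_0(x_i)&=\Lambda\alpha_i+\sum_{j\ne i}\alpha_j\Theta(x_i,x_j)+e_i,\\ |e_i|&\le C_0\big(\tau_i+\Lambda^{-1}+|\alpha_i|\log(\Lambda+\tau_i)\big),\end{aligned}\tag{5}$$
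where $C_0$ is an absolute constant.

*Proof Sketch.* Groups whose variance is not small at any sample barely move, and they alone force the loss to zero. Almost every other group is sensitive to just one sample $x_i$. Such a group can be linearized when $\|W_gu_{x_i}\|^2\gtrsim\eta\tau_i$. For $n_s=3$, the remaining groups number about $N\eta\tau_i$, and each changes the output by $O(\eta)$. The complete proof is in Appendix B.1.

### 4.2 Inconsistency for Norm Size at Least Four

**Theorem 4.1.** Let $n_s\ge4$ and assume (W). With high probability, $f_\infty$ interpolates the data. There is $c=c(d,n_s)>0$ such that
$$\liminf_{n\to\infty}\ \mathbb P\big(\|f_\infty-f^*\|_{L^2}^2\ge c\sigma^2\big)>0.$$

*Proof Sketch.* By (3) and (4), training selects a Sobolev interpolant. Such an interpolant spreads the noise at an isolated sample over a volume of order $1/n$, as in Rakhlin and Zhai (2019) and Buchholz (2022). Appendix B.2 gives the details.

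### 4.3 Consistency for Norm Size Three

The next lemma determines the risk of any solution of (5). The errors $e_i$ may depend arbitrarily on the labels.

**Lemma 4.2.** Let $n_s=3$. Let $\Lambda$ be any deterministic sequence with $A'\log n\le\Lambda=n^{o(1)}$, where $A'=A'(d,C_0)$ is sufficiently large. Suppose that random vectors $\alpha$ and $\tau\ge0$ satisfy (5) with high probability, and that $\|\tau\|=O_P(\sqrt n/\Lambda)$. Then
$$\Big\|f_0+\sum_j\alpha_j\Theta(\cdot,x_j)-f^*\Big\|_{L^2}^2=\frac{(1+o_P(1))\,\sigma^2}{2d\Lambda-\log n}.$$

*Proof Sketch.* Split $\Theta$ at the sample spacing $n^{-1/d}$. The smooth part accounts for about $(\log n)/(2d)$ of the diagonal, and the rest of the diagonal acts as a ridge penalty. The eigenvalue count in Theorem 3.1 gives the variance of this ridge estimator. Its bias and the nonlinear errors are of lower order. The complete proof is in Appendix B.3.

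**Theorem 4.2 (Benign overfitting by PLN[3]).** Let $n_s=3$ and assume (W). With high probability, gradient flow converges to a network that fits all $n$ noisy labels exactly. Its excess risk is
$$\boxed{\ \|f_\infty-f^*\|_{L^2}^2=\frac{(1+o_P(1))\,\sigma^2}{\log\big(\min\{N^{1/4},\varepsilon^{-1/2}\}^d/n\big)}\ }$$
and therefore tends to zero in probability.

*Proof.* Condition (W) gives $(A/8)\log n\le\Lambda\le\log N$. Apply Lemmas 4.1 and 4.2, and note that $2d\Lambda-\log n=\log(\delta^{-d/2}/n)$. ∎

**Summary.** Under (W), every norm size $n_s\ge3$ fits the training set, and only $n_s=3$ is consistent. Width acts as a regularizer for PLN[3] until $N$ reaches $\varepsilon^{-2}$.

## 5 Extensions to Related Models

### 5.1 RMSNorm Networks

Equation (1) is itself a network of parallel RMSNorm units of size $k$. Our theorems therefore apply to it directly. Among sizes $k\ge2$, consistency holds exactly for $k=2$.

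### 5.2 Linearized Networks

Let $f^{\rm lin}_\infty$ be obtained by training the first-order Taylor expansion of (1) about the same initialization.

**Proposition 5.1 (Linearization gives the wrong risk).** Let $n_s=3$. Assume (W) and $\varepsilon\ge N^{-0.9}$. Then
$$\|f_\infty^{\rm lin}-f^*\|_{L^2}^2=\frac{(1+o_P(1))\,\sigma^2}{\log(\varepsilon^{-d/2}/n)}.$$
In particular, for $\varepsilon=N^{-0.9}$, the excess risk of the trained network is at least $1.8-o_P(1)$ times that of its linearization.

The proof is in Appendix C. The linear model lets a very sensitive group produce an unbounded output, whereas a normalized group saturates.

## 6 Conclusion

Norm size has a statistical role that the approximation theorems for PLN do not reveal. It determines the smoothness of the tangent kernel. At the critical size three, it yields a finite network that interpolates noise and remains consistent in every fixed dimension.

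**Limitations and Future Work.** Our results concern shallow networks, gradient flow, uniform spherical inputs, and Gaussian noise. The exponent $A$ is large and unoptimized, and the risk decreases only logarithmically at polynomial width. The stabilizing constant must tend to zero, while exactly $\varepsilon=0$ is excluded because the loss is then discontinuous. We report no experiments. Deep networks and finite step sizes remain to be studied.

## References

- J. Ba, J. Kiros, G. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- J. Briët, F. de Oliveira Filho, F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. *Theory of Computing*, 2014.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
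- Y. Cai, X.-C. Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- L. Devroye, L. Györfi, A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.*, 1998.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.
- P. Mitra, C. Sire. Parameter-free statistically consistent interpolation: Dimension-independent convergence rates for Hilbert kernel regression. Preprint, 2021.
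- Y. Ni, Y. Guo, J. Jia, L. Huang. On the nonlinearity of layer normalization. *ICML*, 2024.
- Y. Ni, Y. Guo, Y. Liu, W. Sun, J. Luo, W. Wu, L. Huang. Parallel layer normalization for universal approximation. arXiv:2505.13142, 2025.
- Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527, 2026.
- A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve consistency for classification. *PNAS*, 2023.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
- B. Zhang, R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

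## A Mathematical Proofs in Section 3

Throughout the appendices, $n$ is large. Constants $C,c>0$ depend only on $d$ and $k$ unless stated otherwise. In particular, they do not depend on $A$. The notation $O_P$ may also hide dependence on $f^*$ and $\sigma$.

For fixed $x$ and uniform $x'$, the variable $t$ has law $\mathrm{Beta}(d/2,d/2)$. Hence
$$\mathbb P(1-t\le v)\le Cv^{d/2}\qquad(v>0).\tag{6}$$

### A.1 Estimates for One Group

The Jacobian $J_\varepsilon(z)$ of $\phi_\varepsilon$ is symmetric. Its eigenvalue is $(\|z\|^2+\varepsilon)^{-1/2}$ on $z^\perp$ and $\varepsilon(\|z\|^2+\varepsilon)^{-3/2}$ along $z$. With $z=Wu_x$,
$$\nabla\psi_x=\big(J_\varepsilon(z)au_x^\top,\ \phi_\varepsilon(z)\big).$$
Set $\ell_x(\theta)=\min\{1,\sqrt{\|Wu_x\|^2+\varepsilon}\}$, which is 1-Lipschitz in $\theta$. On the convex set $\|a\|\le2$,
$$|\psi_x|\le2,\quad \|\nabla\psi_x\|\le\frac3{\ell_x},\quad \|\nabla^2\psi_x\|\le\frac C{\ell_x^2},\quad |\psi_x(\theta')-\psi_x(\theta)|\le\frac{C\|\theta'-\theta\|}{\ell_x(\theta)}.\tag{7}$$
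The last bound follows from the second when $\|\theta'-\theta\|\le\ell_x(\theta)/2$, and from the first otherwise.

At initialization, put $z=Wu_x$ and $z'=Wu_{x'}$. Given $z$, the vector $z'$ is $\mathcal N(tz,(1-t^2)I)$. Bounding the density of two coordinates gives
$$\mathbb P(\|z\|\le v)\le v^2/2,\qquad \mathbb P(\|z'\|\le v\mid z)\le v^2/(1-t).\tag{8}$$
Let $Z=\max\{1,\|z\|^{-1}\}\max\{1,\|z'\|^{-1}\}$. Then
$$(\mathbb EZ^{5/4})^{4/5}\le C(1-t)^{-1/2},\qquad \mathbb EZ\le C\log\frac2{1-t}.\tag{9}$$
The first inequality follows from (8). For the second, split according to whether $\|z'-tz\|\le t\|z\|/2$. On the complementary event use Hölder's inequality, (8), and the Gaussian tail. This gives $\mathbb E[\|z'\|^{-1}\mid z]\le C/(t\|z\|+\sqrt{1-t^2})$. Integrating over $z$ proves the claim.

**Lemma A.1.** Let $\mathcal E$ be an event for one group's initialization, with $\mathbb P(\mathcal E^c)\le p_0$. For $x\ne x'$,
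$$\Big|\mathbb E\big[\langle\nabla\psi_x,\nabla\psi_{x'}\rangle\mathbf 1_{\mathcal E}\big]-\Theta(x,x')\Big|\le C\min\Big\{\log\frac2{1-t},\ \frac{(p_0+\varepsilon^{1/4})^{1/5}}{\sqrt{1-t}}\Big\}.$$
The right side has $L^2(dx)$ norm at most $C(p_0+\varepsilon^{1/4})^{1/40}$. If $k\ge3$ and $x=x'$, the error is at most $C(p_0+\varepsilon^{1/4})^{1/5}$.

*Proof.* The inner products for $\varepsilon$ and for $0$ are both bounded by $9Z$. They differ by at most $C\varepsilon^{1/2}$ when $\|z\|,\|z'\|\ge\varepsilon^{1/8}$. This condition and $\mathcal E$ hold together outside an event of probability at most $p_0+\varepsilon^{1/4}$. Now apply (9) and Hölder's inequality.

For the $L^2$ bound, use $\min\{v,w\}\le v^{7/8}w^{1/8}$ and (6). For the diagonal, use $\mathbb E\|z\|^{-5/2}<\infty$ when $k\ge3$. ∎

For $k=2$, the variable $\|z\|^2$ has density $\frac12e^{-v/2}$, and $\mathbb E_a\|J_\varepsilon a\|^2=\frac12\|J_\varepsilon\|_F^2$. Thus, uniformly for $0\le q\le1$,
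$$V(q):=\mathbb E\big[\|\nabla\psi_x\|^2\mathbf 1_{\|z\|^2\ge q}\big]=\frac14\log\frac1{q+\varepsilon}+O(1).\tag{10}$$

### A.2 Proof of Theorem 3.1

**Step 1: Compute the power series.** Briët et al. (2014, Lemma 2.1) prove that
$$\kappa(t):=\mathbb E\langle\phi_0(z),\phi_0(z')\rangle=\frac2k\left(\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}\right)^2\sum_{j\ge0}\frac{(1/2)_j^2}{(k/2+1)_j\,j!}\,t^{2j+1},$$
where $(\cdot)_j$ is the rising factorial.

Gaussian integration by parts gives $\kappa'(t)=\mathbb E\operatorname{tr}(J_0(z)J_0(z'))$ for $t<1$. To justify it at the singularity, apply the identity to $\phi_\varepsilon$ and let $\varepsilon\to0$, using (9). Since $\mathbb Eaa^\top=I/k$, we obtain
$$\Theta=\kappa(t)+t\kappa'(t)/k.$$
Stirling's formula now gives $b_p=\beta_kp^{-k/2}(1+O(1/p))$ for odd $p$, with $\beta_k>0$ and $\beta_2=1/2$. We set $b_p=0$ for even $p$.

**Step 2: Compute the eigenvalues.** By the Funk–Hecke and Rodrigues formulas, the kernel $t^p$ has degree-$m$ eigenvalue
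$$\gamma_{p,m}=\frac{(d/2)_p}{(d)_p}\prod_{j=0}^{m-1}\frac{p-j}{p+d+j},$$
which vanishes for $m>p$. For $m\le p$, the $j$th factor is at most $\exp(-(2j+1)/(2p+d))$. Hence
$$0\le\gamma_{p,m}\le Cp^{-d/2}e^{-cm^2/p}.\tag{11}$$
If $m\to\infty$ and $p/m^2\to v\in(0,\infty)$, the product tends to $e^{-1/v}$. Dominated convergence in $\mu_m=\sum_pb_p\gamma_{p,m}$ yields
$$\mu_m\sim\frac{\beta_k\,\Gamma(d)\,\Gamma(\frac{d+k}2-1)}{2\,\Gamma(d/2)}\,m^{-(d+k-2)}.$$
Every $\mu_m$ is positive. For $k\ge3$ we have $\sum_pb_p<\infty$, so part 1 follows from the spectral definition of $H^s$.

For $k=2$, we have $\mu_m\sim\Gamma(d)m^{-d}/4$. The degree-$m$ harmonics have dimension $D_m\sim2m^{d-1}/\Gamma(d)$. Summing these dimensions gives the count in part 2, and summing $b_pt^p$ gives the logarithm. ∎

## B Mathematical Proofs in Section 4

### B.1 Proof of Lemma 4.1

Call a quantity *negligible* if it is at most $n^C\delta^c$. For large $A$, such a quantity is smaller than any prescribed power of $1/n$. By Markov's inequality, any $O(n^2)$ nonnegative variables with uniformly negligible means are all negligible with high probability. We also use $\log N\le n$. Set
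$$\rho=N^{-0.24},\qquad \zeta=N^{-0.1},\qquad M=n^{3k+2}.$$
Write $\psi_i=\psi_{x_i}$, $t_{ij}=u_{x_i}^\top u_{x_j}$, $z_{gi}=W_g(0)u_{x_i}$, and $\ell_{gi}=\ell_{x_i}(\theta_g(0))$.

**Step 1: Classify the groups.** By (6), with high probability $1-t_{ij}\ge n^{-5}\ge\zeta$ for all $i\ne j$. Condition on such inputs. Call a group $g$

- *regular* if $\|z_{gi}\|\ge\rho$ for all $i$;
- *$i$-sensitive* if $\|z_{gi}\|<\rho$ and $\|z_{gj}\|\ge\zeta$ for all $j\ne i$;
- *exceptional* otherwise.

By (8), a group is nonregular with probability at most $n\rho^2$, and exceptional with probability at most $n^2\rho^2\zeta$.

Define the Gram matrix of the regular groups by
$$G_{ij}(T)=\frac1N\sum_{g\text{ regular}}\langle\nabla\psi_i,\nabla\psi_j\rangle(\theta_g(T)).$$
At time zero the groups contribute independent terms bounded by $9\rho^{-2}$. Each entry therefore has standard deviation at most $9N^{-0.02}$. By Lemma A.1, $G_{ij}(0)-\Theta(x_i,x_j)$ is negligible for $i\ne j$, and also for $i=j$ if $k\ge3$. If $k=2$, conditioning on $z_{gi}$ and using (8) shows that $G_{ii}(0)-V(\rho^2)$ is negligible.

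Let $\Theta^{\rm off}$ be the matrix $(\Theta(x_i,x_j))$ with its diagonal set to zero. The kernel $\sum_{p\le n^6}b_pt^p$ is positive semidefinite. Off the diagonal, the remaining terms sum to at most $Cn^5e^{-n}$. Hence
$$\Theta^{\rm off}\succeq-\Big(\sum_{p\le n^6}b_p+Cn^6e^{-n}\Big)I.\tag{12}$$
For $k\ge3$, the matrix $(\Theta(x_i,x_j))$ therefore has least eigenvalue at least $cn^{6-3k}$. For $k=2$, the bracket in (12) is at most $C\log n$, while $V(\rho^2)\ge0.96\Lambda-O(1)$. For large $A$, it follows that
$$G(0)\succeq2\lambda_*I,\qquad \lambda_*=\begin{cases}\Lambda/4,&k=2,\\ n^{-3k},&k\ge3.\end{cases}$$

**Step 2: Prove convergence.** Run the flow until $\sum_i\int_0^T|r_i|$ first reaches $M$. Before that time, each $a_g$ moves by at most $\eta M<1$, so (7) applies.

Consider a regular group. As long as every $\ell_{x_i}$ retains half its initial value, (2) shows that the group moves by at most
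$$6\eta M/\rho=\omega\rho,\qquad \omega=6MN^{-0.02}.$$
Since $\omega$ is negligible, this condition persists. By (7),
$$\big|\langle\nabla\psi_i,\nabla\psi_j\rangle(\theta_g(T))-\langle\nabla\psi_i,\nabla\psi_j\rangle(\theta_g(0))\big|\le\frac{C\omega}{\ell_{gi}\ell_{gj}}.\tag{13}$$
The right side, restricted to regular groups, has mean at most $C\omega\log N$. Thus $G(T)-G(0)$ is negligible, uniformly in $T$.

The nonregular groups add a positive semidefinite matrix to the Gram matrix. Consequently $\|r(T)\|\le e^{-\lambda_*T}\|r(0)\|$. Since $\mathbb Ef_0(x)^2\le1$, we have $\|r(0)\|=O_P(\sqrt n)$, so with high probability the threshold $M$ is never reached. We obtain
$$\sum_i\tau_i\le M,\qquad \|\tau\|\le\|r(0)\|/\lambda_*.$$
Each group travels a distance at most $3\eta M/\sqrt\varepsilon<\infty$, so the flow converges to an interpolant.

By (13), the regular groups contribute $\sum_jG_{ij}(0)\alpha_j$ to $f_\infty(x_i)-f_0(x_i)$, up to a negligible error.

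**Step 3: Localize the other groups.** An exceptional group changes any output by at most $4\eta$. The sum of these bounds has mean at most $Cn^2\sqrt N\rho^2\zeta=Cn^2N^{-0.08}$.

Let $g$ be $i$-sensitive. As long as $\ell_{x_j}\ge\zeta/2$ for all $j\ne i$, the terms $j\ne i$ in (2) have total integrated norm at most
$$\iota=6\eta M/\zeta=6MN^{-0.4}.$$
The term $i$ leaves $W_g(I-u_{x_i}u_{x_i}^\top)$ unchanged. It contributes at most $4\eta|r_i|$ to the derivative of $\|W_gu_{x_i}\|^2$. Hence, as long as also $\|W_gu_{x_i}\|\le2\rho$,
$$\|W_gu_{x_i}\|^2\le\rho^2+4\eta M+4\rho\iota<4\rho^2.$$
The displacement of the group is then at most $3\rho+\iota+\eta M\le4\rho<\zeta/2$. Both conditions therefore hold for all time.

By (7), this group changes the output at $x_j$, $j\ne i$, by at most $C\eta\rho/\zeta$. The sum of these bounds has mean at most $Cn\sqrt N\rho^3/\zeta=CnN^{-0.12}$.

It remains to find the effect of the $i$-sensitive groups at $x_i$. For $k\ge3$ their expected number is at most $CN\rho^3$. Their effect is thus negligible, since $\sqrt N\rho^3=N^{-0.22}$. This proves (4).

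**Step 4: Compute the diagonal for $k=2$.** With high probability, simultaneously for all $i$ and all $q\ge\eta/n$,
$$\#\{g:\|z_{gi}\|^2<q\}\le2Nq.\tag{14}$$
If also $q\le\rho^2$, then
$$\frac1N\sum_{g\ i\text{-sensitive}}\|\nabla\psi_i(\theta_g(0))\|^2\,\mathbf 1_{\|z_{gi}\|^2\ge q}=V(q)-V(\rho^2)+O(1).\tag{15}$$
Indeed, the count in (14) has mean and variance at most $Nq/2$. The left side of (15) has variance at most $C\log N/(Nq)$. By (8), its mean is $(1-O(n\zeta))(V(q)-V(\rho^2))$. Chebyshev's inequality gives both estimates on a dyadic grid of $q$, with $Nq$ in place of $2Nq$. Monotonicity and (10) extend them to all $q$.

Because the estimates are uniform, we may use the random threshold
$$q_i=100\eta(\tau_i+\Lambda^{-1})\in[\eta/n,\rho^2].$$
By (14), the groups with $\|z_{gi}\|^2<q_i$ change $f(x_i)$ by at most $8\eta Nq_i=800(\tau_i+\Lambda^{-1})$.

Now let $g$ be $i$-sensitive with $\|z_{gi}\|^2\ge q_i$, and write $\ell=\ell_{gi}$. As long as $\ell_{x_i}\ge\ell/2$, its displacement is at most $6\eta\tau_i/\ell+\iota<\ell/4$. This condition therefore persists. Integrating the derivative of $\psi_i$, and using (7) and $\eta\tau_i\le\ell^2$, gives
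$$\psi_i(\theta_g(\infty))-\psi_i(\theta_g(0))=\eta\alpha_i\|\nabla\psi_i(\theta_g(0))\|^2+O\Big(\frac{\eta^2\tau_i^2}{\ell^4}+\frac\iota\ell\Big).$$

Multiply by $\eta$ and sum over these groups. Dyadic summation of (14) gives $\sum_g\ell_{gi}^{-4}\le CN/q_i$, so the first error contributes $O(\tau_i)$. The second is bounded by $\eta\iota\sum_g\|z_{gi}\|^{-1}\mathbf 1_{\|z_{gi}\|<\rho}$, whose mean is at most $C\sqrt N\iota\rho\le CMN^{-0.14}$.

Combining (15) with the regular groups, the coefficient of $\alpha_i$ is
$$V(q_i)+O(1)=\frac14\log\frac1{q_i+\varepsilon}+O(1)=\Lambda+O\big(\log(\Lambda+\tau_i)\big).$$
Absorbing the negligible errors into $\Lambda^{-1}$ proves (5).

**Step 5: Evaluate at a test point.** Add a point $x_0$ with $r_0\equiv0$, and classify the groups again using indices $0,\dots,n$. The flow is unchanged, so the deterministic bounds in Steps 2 and 3 still hold. They give
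$$\Big|f_\infty(x_0)-f_0(x_0)-\sum_jG_{0j}(0)\alpha_j\Big|\le\eta\sum_gY_g,$$
where
$$Y_g=\begin{cases}C\eta M\omega\sum_j(\ell_{g0}\ell_{gj})^{-1},&g\text{ regular},\\ C\rho/\zeta,&g\ i\text{-sensitive for some }i\ge1,\\ \min\{4,\,C\iota/\|z_{g0}\|\},&g\ 0\text{-sensitive},\\ 4,&g\text{ exceptional}.\end{cases}$$
Given the inputs, the $Y_g$ are independent, identically distributed, and at most 4. Therefore
$$\mathbb E\Big(\eta\sum_gY_g\Big)^2\le(\sqrt N\,\mathbb EY_1)^2+4\,\mathbb EY_1.$$

If $1-t_{0i}\ge\zeta$ for all $i\ge1$, the mean estimates above show that $\sqrt N\,\mathbb EY_1$ is negligible. By (6), the remaining points $x_0$ have measure at most $CnN^{-0.05}$. For these points, bounding $Y_g$ by 4 on nonregular groups gives $\sqrt N\,\mathbb EY_1\le CnN^{0.02}$. They contribute at most $Cn^3N^{-0.01}$ to the integral over $x_0$.

Finally, the variance bound of Step 1 needs no separation. Together with the $L^2$ estimate in Lemma A.1, it shows that $G_{0j}(0)-\Theta(x_0,x_j)$ is negligible in $L^2(dx_0)$. Since $\sum_j|\alpha_j|\le M$, this proves (3). ∎

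### B.2 Proof of Theorem 4.1

Let $h_i$ be the function of least kernel norm $\|\cdot\|_\Theta$ with $h_i(x_j)=\mathbf 1_{i=j}$. Equations (3) and (4), with the eigenvalue bound following (12), give
$$\|f_\infty-\tilde f\|_{L^2}=o_P(1),\qquad \tilde f=f_0+\sum_i(y_i-f_0(x_i))h_i.$$

Call $x_i$ isolated if no other input is within distance $n^{-1/d}$. Each input is isolated with probability at least $c$. Hence, with probability bounded below, a positive fraction of the inputs are isolated.

For isolated $x_i$, comparison with a smooth bump of radius $n^{-1/d}$ gives $\|h_i\|_\Theta^2\le Cn^{2s/d-1}$, by Theorem 3.1. Split $h_i$ at harmonic degree $m$. The addition formula and Cauchy–Schwarz give
$$1=h_i(x_i)\le Cm^{d/2}\|h_i\|_{L^2}+Cm^{d/2-s}\|h_i\|_\Theta.$$
Since $s>d/2$, taking $m$ to be a large multiple of $n^{1/d}$ makes the last term at most $1/2$. Thus $\|h_i\|_{L^2}^2\ge c/n$.

Condition on such inputs and on the initialization. Then $Q=\|\tilde f-f^*\|_{L^2}^2$ is the squared norm of a Gaussian vector, so
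$$\mathbb EQ\ge\sigma^2\sum_i\|h_i\|_{L^2}^2\ge c\sigma^2,\qquad \mathbb EQ^2\le3(\mathbb EQ)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Q\ge\mathbb EQ/2)\ge1/12$. ∎

### B.3 Proof of Lemma 4.2

Let $P=\lceil n^{2/d}\rceil$, and write $\Theta=H+R$ with $H=\sum_{p\le P}b_pt^p$. Define
$$\nu=\Lambda-\sum_{p\le P}b_p=\Lambda-\frac{\log n}{2d}+O(1),\qquad \lambda=\nu/n,\qquad \chi=\nu^{1/10}.$$
Then $\Lambda/2\le\nu\le\Lambda$. Let $\mathbf H$ be the Gram matrix of $H$. Let $\mathbf R$ be that of $R$, with its diagonal set to zero. Put $F=f^*-f_0$ and $F(X)=(F(x_i))_i$. Equation (5) becomes
$$(\mathbf H+\nu I)\alpha=F(X)+\xi-w,\qquad w=\mathbf R\alpha+e.\tag{16}$$
Define operators from $\mathbb R^n$ to $L^2$ by
$$Sv=\sum_i[(\mathbf H+\nu I)^{-1}v]_i\,H(\cdot,x_i),\qquad Uv=\sum_iv_iR(\cdot,x_i).$$
The error to be estimated is
$$S\xi+\big(SF(X)-F\big)-Sw+U\alpha.\tag{17}$$

**Step 1: Bound the singular remainder.** With $v=P(1-t)$,
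$$0\le R\le C\int_v^\infty e^{-q}\frac{dq}q\le Ce^{-v}\log(1+1/v).$$
By (6), $\mathbb P(P(1-t)\le v)\le Cv^{d/2}/n$. For a sufficiently small $c>0$, it follows that
$$\int(e^{cR(x,x')}-1)\,dx'\le C/n.\tag{18}$$
In particular, $\bar R:=\int R\,dx'$ and $\int R^2\,dx'$ are at most $C/n$. For every fixed $x$, we also have $\mathbb E\exp(c\sum_{j\ne i}R(x,x_j))\le C$. Thus all row sums of $\mathbf R$ are at most $C\log n$ with high probability.

By Jensen's inequality, the same exponential bound holds for the average of $\sum_{j\ne i}R(x,x_j)$ against the probability density $R(x,x_i)/\bar R$. All row sums of $U^*U$ are therefore at most $C(\log n)/n$. We obtain
$$\|\mathbf R\|\le C\log n,\quad \|U\|^2\le\frac{C\log n}n,\quad \mathbb E\|\mathbf R\|_F^2\le Cn,\quad \operatorname{tr}U^*U\le C,\tag{19}$$
where the first two bounds hold with high probability.

**Step 2: Control the ridge estimator.** Write $H(x,x')=\varphi(x)^\top\varphi(x')$ in its spherical harmonic expansion. The feature dimension is $O(P^d)=O(n^2)$. The matrix $\Sigma=\mathbb E\varphi\varphi^\top$ is diagonal, and its eigenvalues $\mu_m^H$ satisfy
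$$\mu_m-C/n\le\mu_m^H\le\mu_m,\qquad \mu_m^H\le C(1+m)^{-d}e^{-cm^2/P}.\tag{20}$$
The first bounds use $\bar R\le C/n$. The last follows by splitting the exponential in (11) into two equal factors.

Let $B=\Sigma(\Sigma+\lambda I)^{-1}$. The number of eigenvalues of $\Sigma$ above $\lambda v$ is at most $C/(\lambda v)$. For fixed $v$, it is asymptotic to $1/(2d\lambda v)$, by Theorem 3.1, (20), and $n\lambda\to\infty$. Dominated convergence gives
$$\operatorname{tr}B^2\sim\int_0^\infty\frac1{2d\lambda v}\,\frac{2v}{(1+v)^3}\,dv=\frac n{2d\nu}.\tag{21}$$
For $2/n\le\lambda'\le1$, split the degrees at $(\lambda')^{-1/d}$ and $\sqrt P$. Then (20) gives
$$\operatorname{tr}\Sigma(\Sigma+\lambda'I)^{-1}\le C\log(n\lambda')/\lambda'.\tag{22}$$
By the addition formula, this trace equals $\|(\Sigma+\lambda'I)^{-1/2}\varphi(x)\|^2$ for every $x$.

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If independent positive semidefinite $D\times D$ matrices have norm at most $L$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability at most $De^{-1/(8L)}$. Apply it to
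$$n^{-1}(\Sigma+\lambda'I)^{-1/2}\big(\varphi(x_i)\varphi(x_i)^\top+\lambda'I\big)(\Sigma+\lambda'I)^{-1/2},\qquad \lambda'=\chi\lambda.$$
By (22), $L\le C\log\nu/(\chi\nu)=o(1/\log n)$. Hence, with high probability, $\hat\Sigma=n^{-1}\sum_i\varphi(x_i)\varphi(x_i)^\top$ satisfies
$$\hat\Sigma+\lambda I\succeq\chi^{-1}(\hat\Sigma+\lambda'I)\succeq(2\chi)^{-1}(\Sigma+\lambda I).\tag{23}$$

Set $v_i=(\Sigma+\lambda I)^{-1/2}\varphi(x_i)$, $\hat B=n^{-1}\sum_iv_iv_i^\top$, and $\Delta=\hat B-B$. For $h\in\mathbb R^n$, the coefficient vector of $Sh$ in the orthonormal harmonic basis is
$$B^{1/2}(I+\Delta)^{-1}\frac1n\sum_ih_iv_i.$$
Since $\hat B\preceq I+\Delta$, equation (23) implies
$$(I+\Delta)^{-1}\hat B(I+\Delta)^{-1}\preceq2\chi I,\qquad \|S\|^2\le2\chi/n.\tag{24}$$

**Step 3: Compute the noise term.** By independence and (22),
$$\mathbb E\|B^{1/2}\Delta\|_F^2\le\frac{\operatorname{tr}B}n\operatorname{tr}B^2\le\frac{C\log\nu}\nu\operatorname{tr}B^2.\tag{25}$$
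Expand $(I+\Delta)^{-1}=I-\Delta(I+\Delta)^{-1}$ in the expression for $S\xi$. Given the inputs, (24) bounds the mean squared norm of the second part by
$$\frac{2\chi\sigma^2}n\|B^{1/2}\Delta\|_F^2=o_P(1/\nu).$$
The first part is conditionally Gaussian with covariance $(\sigma^2/n)B^{1/2}\hat BB^{1/2}$. By the addition formula, its squared norm has mean exactly $(\sigma^2/n)\operatorname{tr}B^2$. By (25), the conditional variance of that squared norm is $O_P(n^{-2}\operatorname{tr}B^2)$. As $\operatorname{tr}B^2\to\infty$, equation (21) gives
$$\|S\xi\|_{L^2}^2=(1+o_P(1))\frac{\sigma^2}{2d\nu}.\tag{26}$$

**Step 4: Bound the signal term.** The inequality $\|\phi_\varepsilon(z)-\phi_\varepsilon(z')\|\le2\min\{1,\|z-z'\|/\|z\|\}$ and Hölder's inequality give $\mathbb E|f_0(x)-f_0(x')|^2\le C\|x-x'\|$. The same holds for $F$, with a constant depending on $f^*$.

Let $F_1$ be the projection of $F$ onto degrees at most $m_1=\lfloor n^{1/(2d)}\rfloor$, and let $F_2=F-F_1$. Averaging $F$ against the probability kernel $t^{m_1}/\gamma_{m_1,0}$ gives a polynomial of degree at most $m_1$. Under this kernel, $1-t$ has mean $O(1/m_1)$. Jensen's inequality and optimality of the projection show that $\mathbb E\|F_2\|_{L^2}^2=O(m_1^{-1/2})$. Since $F$ is independent of the inputs, $\|F_2(X)\|^2=O_P(n^{1-c})$.

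By (20), $\mu_m^H\ge cn^{-1/2}$ for $m\le m_1$. Thus $F_1=h^\top\varphi$ with $\|h\|^2=O_P(\sqrt n)$. Equation (23) gives
$$\|F_1-SF_1(X)\|_{L^2}^2=\|\lambda\Sigma^{1/2}(\hat\Sigma+\lambda I)^{-1}h\|^2\le2\chi\lambda\|h\|^2.$$
Also, $\|(\mathbf H+\nu I)^{-1}F_1(X)\|\le\|h\|/(2\sqrt\nu)$. Using (24) for $F_2$, and $\nu=n^{o(1)}$, we conclude that
$$\|SF(X)-F\|_{L^2}=O_P(n^{-c}),\qquad \|(\mathbf H+\nu I)^{-1}F(X)\|=O_P(n^{1/2-c}).\tag{27}$$

**Step 5: Bound the nonlinear errors.** Write $\alpha=\alpha^0+\alpha'$, where $\alpha^0=(\mathbf H+\nu I)^{-1}\xi$. Given the inputs, $\alpha^0$ is Gaussian with covariance at most $(\sigma^2/\nu^2)I$. Hence, by (19),
$$\|\alpha^0\|_4=O_P(n^{1/4}/\nu),\quad \|\mathbf R\alpha^0\|=O_P(\sqrt n/\nu),\quad \|U\alpha^0\|_{L^2}=O_P(1/\nu).$$

Put $L_i=\log(\Lambda+\tau_i)$. Since $L_i\le\log\Lambda+\sqrt{\tau_i}$, we have $(\sum_iL_i^4)^{1/4}=O_P(n^{1/4}\log\nu)$. Also $\max_iL_i\le\log n$ with high probability. In (5), apply Hölder's inequality to the terms $|\alpha_i^0|L_i$, and the maximum bound to the terms $|\alpha_i'|L_i$. Together with (19), this gives
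$$\|w\|\le O_P(\sqrt n\log\nu/\nu)+C_1(\log n)\|\alpha'\|,$$
where $C_1$ depends only on $d$ and $C_0$. On the other hand, (16) and (27) give
$$\|\alpha'\|\le O_P(n^{1/2-c})+\|w\|/\nu.$$
Choose $A'\ge4C_1$, so that $C_1\log n\le\nu/2$. Combining the two inequalities yields
$$\|w\|=O_P(\sqrt n\log\nu/\nu),\qquad \|\alpha'\|=O_P(\sqrt n\log\nu/\nu^2).$$

By (19), (24), and (27), every term of (17) other than $S\xi$ has squared norm $o_P(1/\nu)$. The lemma follows from (26), since $2d\nu=2d\Lambda-\log n+O(1)$. ∎

## C Mathematical Proofs in Section 5

### C.1 Proof of Proposition 5.1

Let $\hat\Theta(x,x')=N^{-1}\sum_g\langle\nabla\psi_x,\nabla\psi_{x'}\rangle(\theta_g(0))$, and now set $\Lambda=\frac14\log(1/\varepsilon)$. By (7), (10), and Cauchy–Schwarz, every value of $\hat\Theta$ has variance at most
$$N^{-1}\,\mathbb E\|\nabla\psi_x\|^4\le\frac{9V(0)}{N\varepsilon}\le CN^{-0.1}\log N.$$

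Apply Lemma A.1 with $p_0=0$. With high probability, $\hat\Theta-\Theta$ is negligible at all pairs of distinct samples, and each $\hat\Theta(\cdot,x_j)-\Theta(\cdot,x_j)$ is negligible in $L^2$. The diagonal entries are $\Lambda+O(1)$, by (10). By (12), the Gram matrix $\hat{\mathbf G}$ of $\hat\Theta$ is at least $(\Lambda/2)I$.

Training the linear model therefore converges to
$$f^{\rm lin}_\infty=f_0+\sum_j\alpha_j\hat\Theta(\cdot,x_j),\qquad \alpha=\hat{\mathbf G}^{-1}(y-f_0(X)).$$
This vector satisfies (5) with $\tau_i=|\alpha_i|$, and $\|\tau\|=O_P(\sqrt n/\Lambda)$. Lemma 4.2 gives the stated risk.

For $\varepsilon=N^{-0.9}$, Theorem 4.2 shows that the ratio of the two risks is
$$(1+o_P(1))\,\frac{0.45\,d\log N-\log n}{0.25\,d\log N-\log n}\ \ge\ 1.8-o_P(1).\qquad∎$$
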